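# Lower Bounds for Linear Markov Decision Processes with Shared Rewards and Per-Step Corruptions

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how small the corruption term of a gap-dependent regret bound can be in linear Markov decision processes (MDPs) of dimension $d$. The adversary sees the learner's actions and has a known budget $C$ at each of the $H$ steps. Zhao et al. (2025) obtain the term $\widetilde O(CdH^2)$.

We examine a favorable case: all steps share one reward parameter, the dynamics are deterministic, and each trajectory has at most $\tau$ rewarded steps. With polynomially many actions and failure probability $\delta$, we prove that the optimal coefficient of $C$ is
$$\widetilde\Theta\Big(d\tau\,\min\big\{\sqrt{\log(1/\delta)},\ (H/\tau)^{1/3},\ \sqrt d\big\}\Big).$$
The price of corruption therefore depends on the confidence level. Deterministic learners pay its largest value, so randomization helps even though the adversary sees every action.

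A separation also occurs with a single state and a shared parameter. There, for polynomially many actions and inverse-polynomial $\delta$, the optimal coefficient is $\widetilde\Theta(d+H\sqrt d)$, while deterministic learners need $\widetilde\Omega(dH^{1/3})$.

## 1 Introduction

Linear MDPs (Jin et al. 2020) are a standard model of reinforcement learning (RL) with function approximation. When every suboptimal action loses at least $\mathrm{gap}_{\min}$, they admit regret logarithmic in the number $K$ of episodes (He, Zhou, and Gu 2021). Zhao et al. (2025) showed that this survives adversarial corruption of the rewards. Up to lower-order terms, their deterministic algorithm DW-LSVI-UCB has regret $\widetilde O(d^2H^4\log^2(K/\delta)/\mathrm{gap}_{\min}+CdH^2)$.

Their adversary has a separate budget $C$ for each step. If the steps have unrelated reward parameters, the bandit argument of Bogunovic et al. (2021) applies to each step and gives $\Omega(dHC)$. In many tasks, however, the reward function is the same at every step, and rewards are sparse. Data from one step can then expose corruption at another. Pooling the $H$ budgets into one ignores this and again leads to a term of order $dHC$, while the bandit lower bound gives only $\Omega(dC)$.

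We determine the coefficient of $C$ for deterministic dynamics with a shared parameter and $\tau$ rewarded steps. We also study the single-state case. The table lists consequences, up to logarithmic factors, for known $C$ and polynomially many actions.

| Shared reward parameter | Randomized learners, $\delta=1/\mathrm{poly}(dH)$ | Deterministic learners |
|---|---|---|
| Deterministic dynamics, $\tau=1$ | $\widetilde\Theta(d)$ | $\widetilde\Theta(d\min\{H^{1/3},\sqrt d\})$ |
| One state, $H$ rewarded steps | $\widetilde\Theta(d+H\sqrt d)$ | $\widetilde\Omega(dH^{1/3}+H\sqrt d)$ |

Thus no deterministic refinement of DW-LSVI-UCB can reach the bandit term $\widetilde O(dC)$, even with known dynamics and one reward per episode. A randomized learner can reach it in that setting, but only when $\delta$ is not too small.

Neither effect occurs in stochastic linear bandits with one budget. There a deterministic algorithm is nearly optimal (He et al. 2022), and the corruption term need not depend on $\delta$ (Liu et al. 2024).

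### 1.1 Additional Related Works

**RL with Function Approximation.** Without corruption, Zhang, Zheng, and Xue (2026) prove an upper bound with leading term $\widetilde O(d^2H^3/\mathrm{gap}_{\min})$ and a lower bound $\Omega(dH^3\log K/\mathrm{gap}_{\min})$. We do not try to optimize this statistical term. Du et al. (2020) and Lattimore, Szepesvári, and Weisz (2020) use nearly orthogonal features to amplify misspecification by $\sqrt d$. Our $H\sqrt d$ lower bound adapts their construction.

**Reward Corruptions.** Lykouris, Mirrokni, and Paes Leme (2018) use randomization against an adversary who moves before seeing the action. Liu et al. (2024) separate randomized from deterministic linear bandit algorithms against that weaker adversary. For an adversary who sees the action and has one budget, the coefficient is $\widetilde\Theta(d)$ (Bogunovic et al. 2021; He et al. 2022), even with adversarial reward vectors (Di and Gu 2026). Per-step budgets also appear in Ye et al. (2023), and per-arm budgets in Feng, Parkes, and Xu (2020).

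**Borrowed Tools.** Lemma 3.1 is a form of the dual certificate of Candès and Tao (2005). The second stage of our fixed design uses the uncertainty weights of He et al. (2022). Our knockout estimator adapts multilevel Monte Carlo and randomized debiasing (Giles 2008; Rhee and Glynn 2015) to adversarial errors.

## 2 Preliminaries

An episodic linear MDP has a finite action set $\mathcal A$, horizon $H$, and known features $\phi(s,a)\in\mathbb R^d$ with
$$r_h(s,a)=\langle\phi(s,a),\theta_h\rangle,\qquad \mathbb P_h(\cdot|s,a)=\langle\phi(s,a),\mu_h(\cdot)\rangle .$$
As in Zhao et al. (2025), $\|\phi\|_2\le1$, $\|\theta_h\|_2\le1$ and $\|\mu_h(\mathcal S)\|_2\le\sqrt d$. The learner picks a policy $\pi_k$ before episode $k$, and
$$\mathrm{Reg}_K=\sum_{k=1}^K (V_1^*-V_1^{\pi_k})(s_{k,1}).$$
A learner is *deterministic* if it plays deterministic policies that are functions of its observations.

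**Definition 2.1.** $\mathrm{gap}_{\min}$ is the smallest positive value of $V_h^*(s)-Q_h^*(s,a)$ over steps $h$, states $s$ reachable at step $h$, and actions $a$.

**Definition 2.2.** A linear MDP is *$\tau$-sparse* if it has the following three properties.

1. All $\theta_h$ equal one vector $\theta$, supported on a known set of coordinates. We write $\psi(s,a)$ for $\phi(s,a)$ with the other coordinates set to zero.
2. The initial state is fixed and the transitions are deterministic.
3. Every trajectory has at most $\tau$ steps with $\psi\ne0$.

**Corruptions over Rewards.** The learner observes $r_h(s_{k,h},a_{k,h})+\varepsilon_{k,h}+c_{k,h}$, where $\varepsilon_{k,h}$ is conditionally 1-sub-Gaussian. The adversary chooses $c_{k,h}$ knowing the entire past, the current action and the current noise. It does not know future coin flips. It must satisfy $\sum_k|c_{k,h}|\le C$ for every $h$.

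**Additional Notations.** The symbol $c$ denotes a positive universal constant. In our results, $\widetilde O$ hides powers of $\log(2dH/\min\{1,\mathrm{gap}_{\min}\})$, but no dependence on $\delta$, $|\mathcal A|$, $C$ or $K$. Let
$$\gamma(\delta)=\min\big\{\sqrt{\log(1/\delta)},(H/\tau)^{1/3},\sqrt d\big\},\qquad \gamma(0)=\min\big\{(H/\tau)^{1/3},\sqrt d\big\}.$$

In a $\tau$-sparse MDP, $x_{\pi,h}$ is the value of $\psi$ at step $h$ of trajectory $\pi$. A nonzero $x_{\pi,h}$, together with its step, is an *item*. Distinct point masses are linearly independent, so each step has at most $d$ reachable states. Hence there are $N\le dH|\mathcal A|$ items.

## 3 Hard Instances and Algorithm

### 3.1 Corridor Instances

The hard instances use vectors of which any one can be raised while a prescribed set of others stays exactly unchanged.

**Lemma 3.1.** For every integer $q\ge1$ there are $n=q^3$ unit vectors $a_1,\dots,a_n\in\mathbb R^m$, where $m=O(q^2\log(2q))$ and $m=1$ if $q=1$, with the following property. For every $S\subseteq[n]$ with $|S|<q^2$ and every $j\notin S$, some $v=v_{S,j}$ with $\|v\|_2\le2$ satisfies
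$$\langle a_j,v\rangle=1,\qquad \langle a_i,v\rangle=0\ \ (i\in S),\qquad |\langle a_i,v\rangle|\le\frac1{3q}\ \ (i\ne j).$$

In all constructions, we give each state-action pair a *reward vector* of norm at most one and a *label* that determines its transition. Its feature is the reward vector concatenated with the label's indicator, divided by $\sqrt2$. The stated parameter is multiplied by $\sqrt2$. This gives a linear MDP whenever there are at most $d/2$ labels and the scaled parameter has norm at most one. Duplicate actions pad the action sets.

Suppose $n\tau\le H$, and put $B=\lfloor(d-4)/(m+1)\rfloor$. The reward space consists of a coordinate $e_0$ and $B$ copies of $\mathbb R^m$, called blocks. Divide the first $n\tau$ steps into $n$ windows of length $\tau$. At the start of window $j$, a learner still in the corridor has the following choices.

- **Take arm $(b,j)$**, for $b\in[B]$. Each step of the window then has reward vector $a_j$ in block $b$. Afterwards the learner enters a terminal state.
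- **Wait** until the next window, with reward vector zero. In window $n$ this choice is replaced by a **safe** action, which has reward vector $e_0$ and terminates.

The labels are "wait", "end", and $b\in[B]$. They suffice because $\mu_h$ may depend on $h$.

The reference instance $\mathcal M_0$ has parameter $2\Delta e_0$. The alternative $\mathcal M_{b,S,j}$ adds $(3\Delta/\tau)v_{S,j}$ in block $b$. The safe action is always worth $2\Delta$. Arm $(b,j)$ is worth $3\Delta$ in $\mathcal M_{b,S,j}$, and every other arm is worth at most $\Delta$. For $\Delta\le1/9$, all these instances are $\tau$-sparse linear MDPs with $\mathrm{gap}_{\min}\ge\Delta$ and at most $d$ actions.

### 3.2 Reward Learning with a Fixed Design

Let $\Pi$ be a set of trajectories. For a list $\pi_1,\dots,\pi_M$ from $\Pi$ and $\eta\in(0,1]$, define
$$\mathcal K=\Big\{v:\|v\|_2\le\frac1\eta,\ \ \sum_{i=1}^M|\langle v,x_{\pi_i,h}\rangle|\le1\ \text{for all }h\Big\},\qquad b(x)=\max_{v\in\mathcal K}\langle v,x\rangle .$$
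Up to scale, $\mathcal K$ contains the parameter changes that the adversary can conceal on this list.

**Lemma 3.2.** There is a list of length $M=O(d\tau\gamma(0)\log^{3/2}(2dH/\eta))$ such that $\sum_hb(x_{\pi,h})\le1$ for all $\pi\in\Pi$.

The norm with unit ball $\mathcal K$ is a maximum of $H+1$ seminorms. By Hahn–Banach, every item therefore has a representation
$$x=z+\sum_{i,h}\xi_{i,h}x_{\pi_i,h},\qquad \frac{\|z\|_2}{\eta}+\sum_h\max_i|\xi_{i,h}|\le b(x).\tag{1}$$

Given an accuracy $\epsilon$ and a confidence parameter $L\ge1$, take $\eta=\min\{1,\epsilon\}$. Play each list entry
$$u=\lceil2C/\epsilon+8ML/\epsilon^2\rceil$$
times. Estimate $\langle\theta,x\rangle$ by $\sum_{i,h}\xi_{i,h}\bar y_{i,h}$, where $\bar y_{i,h}$ is the mean observation for entry $i$ at step $h$.

### 3.3 Reward Learning with a Knockout

Call a sequence $x_1,x_2,\dots$ in the unit ball *fresh for $\Sigma$* if each $x_t$ has norm at least one with respect to $(\Sigma+\sum_{i<t}x_ix_i^\top)^{-1}$. We use two standard facts.

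- **(F1)** For $\lambda\le1$, a sequence fresh for $\lambda I$ has length $J=O(d\log(2/\lambda))$. Each term at least doubles the determinant, so $2^J\le(1+J/(d\lambda))^d$.
- **(F2)** If the columns of $Y$ form a maximal fresh sequence for $\Sigma$ within a set, every $x$ in that set equals $Y\xi+\Sigma^{1/2}g$ with $\|\xi\|_2,\|g\|_2\le1$. Take $\xi=Y^\top w$ and $g=\Sigma^{1/2}w$, where $w=(\Sigma+YY^\top)^{-1}x$.

Given an accuracy $\alpha\le1$, choose a maximal fresh sequence $x_1,\dots,x_J$ for $(\alpha^2/4)I$ among the items of $\Pi$. By (F2), each item is within distance $\alpha/2$ of some $\sum_j\xi_jx_j$ with $\|\xi\|_2\le1$. If $J=0$, estimate every reward by zero. Otherwise pad the sequence, using repetitions with zero coefficients, to length $4^T\le4J$ with $T\ge1$.

Set $\sigma=\alpha/(8\sqrt{TL})$ and $A_0=[4^T]$. In round $t=0,\dots,T$, sample each item $j\in A_t$
$$u_t=\lceil2^{t+1}C/\sigma+8\cdot4^tL/\sigma^2\rceil$$
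times, always at the same step. Let $y_{j,t}$ be the mean observation. After the round, pair up $A_t$ and keep one member of each pair by an independent fair coin, obtaining $A_{t+1}$. The estimate is
$$\hat r(x)=\sum_{j\in A_0}\xi_jy_{j,0}+\sum_{t=1}^T2^t\sum_{j\in A_t}\xi_j(y_{j,t}-y_{j,t-1}).\tag{2}$$
The adversary sees which item it is corrupting, but does not know whether that item will be measured again.

**Algorithm 1: Phased Elimination with Per-Step Budgets**

1. **Input:** $C,\delta,\tau$.
2. While some pair known to be reachable at a step $h$ has a feature outside the span of those tried at step $h$, reach it and try it.
3. Let $\Pi$ be the set of all trajectories.
4. For phases $p=1,2,\dots$:
   - Set $\epsilon=\tau2^{-p}$ and $L=\log(40dH|\mathcal A|p^2/\delta)$.
   - If $\sqrt{\log(|\mathcal A|/\delta)}<\gamma(0)$, run the knockout with $\alpha=\epsilon/\tau$. Otherwise run the fixed design. Play only trajectories in $\Pi$.
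   - Estimate each trajectory's value by summing over its items. Delete those more than $2\epsilon$ below the best estimate.

## 4 Analysis

### 4.1 Main Results

**Theorem 4.1.** Let $d\ge6$, $1\le\tau\le H$, $C>0$, $0<\Delta\le1/9$ and $0<\delta\le1/16$. For every learner and every $K$, there are a $\tau$-sparse MDP with $|\mathcal A|\le d$ and $\mathrm{gap}_{\min}\ge\Delta$, and an adversary, such that with probability greater than $\delta$,
$$\mathrm{Reg}_K\ge c\min\Big\{\frac{d\tau\gamma(\delta)\,C}{\log^{3/2}(2\gamma(\delta))},\ \Delta K\Big\}.$$
This holds even with noiseless rewards, and even if the learner knows the transitions, $C$, $\Delta$ and $K$.

Letting $\delta\to0$ in the noiseless case gives the next statement.

**Corollary 4.1.** For deterministic learners, the bound of Theorem 4.1 holds surely, with $\gamma(0)$ in place of $\gamma(\delta)$.

**Theorem 4.2.** Let $C$ be known, $\delta\le1/16$, and $\kappa=d\tau\gamma(\delta/|\mathcal A|)$. On every $\tau$-sparse MDP, with probability at least $1-\delta$, Algorithm 1 satisfies, for all $K$,
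$$\mathrm{Reg}_K=\widetilde O\Big(\kappa C+\frac{\kappa^2\log(|\mathcal A|/\delta)}{\mathrm{gap}_{\min}}+dH\tau\Big).$$

**Remark 4.1.** Take $K$ proportional to $C$ in Theorem 4.1 and let $C\to\infty$. No term that is independent of $C$ and sublinear in $K$ can absorb the lower bound. The two theorems therefore determine the coefficient of $C$, up to logarithms, when $|\mathcal A|\le\mathrm{poly}(dH/\delta)$. Since $\kappa\le dH$, the statistical term is at most $\widetilde O(d^2H^2\log(|\mathcal A|/\delta)/\mathrm{gap}_{\min})$. We make no claim about running time.

Each condition in Definition 2.2 is needed to get below $dH$. For sparsity, take $\tau=H$ in Theorem 4.1. The other two are covered next.

**Proposition 4.1.** Let $d\ge6$, $H\ge2$, $\tau=1$, $\Delta\le1/9$ and $C\ge3\Delta\log_2(8H)$. Allow either step-dependent reward parameters or stochastic transitions. Then every learner has regret at least $c\min\{dHC,\Delta K\}$ with probability at least $1/8$, on some instance with $\mathrm{gap}_{\min}\ge\Delta$.

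The corridor ties each arm to particular steps. The cube-root lower bound persists when every action is available at every step.

**Theorem 4.3.** Consider single-state linear MDPs with a shared reward parameter.

(a) If $C$ is known and $\delta\le1/16$, a randomized learner achieves, with probability at least $1-\delta$,
$$\mathrm{Reg}_K=\widetilde O\Big((d+H\sqrt d)\,C\sqrt{\log(|\mathcal A|/\delta)}+\frac{(d^{3/2}+dH)\log^2(|\mathcal A|/\delta)}{\mathrm{gap}_{\min}}\Big).$$

For the lower bounds, let $d\ge9$, $\Delta\le1/(5\sqrt d)$, $C\ge3\Delta$ and $K\ge dC/\Delta$. The hard instances have $|\mathcal A|\le4dH$ and $\mathrm{gap}_{\min}\ge\Delta$.

(b) Every learner can be forced, with probability at least $1/2$, to have regret at least $c\big(d+H\sqrt{d/\log(dH)}\big)C$.

(c) Every deterministic learner can be forced to have regret at least $c\,dH^{1/3}C/\log^4(dH)$.

### 4.2 Proofs of Theorem 4.1 and Proposition 4.1

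**Proof of Lemma 3.1.** For $q=1$, take $a_1=v=1$. Otherwise we use restricted isometry (Baraniuk et al. 2008). For a universal $c_0$ and any $m\ge c_0s\log(en)$, some $m\times n$ matrix $A$ with entries $\pm m^{-1/2}$ satisfies
$$\tfrac12\|z\|_2\le\|Az\|_2\le\tfrac32\|z\|_2\quad\text{for all $s$-sparse }z.$$
Take $s=82q^2$, and let the $a_i$ be the columns of $A$.

Put $I_0=S\cup\{j\}$. Given $z\in\mathbb R^n$, sort its other coordinates by decreasing magnitude, and split them into groups $I_1,I_2,\dots$ of size $81q^2$. Then $\sum_{t\ge2}\|z_{I_t}\|_2\le\|z_{I_0^c}\|_1/(9q)$, so
$$|z_j|\le2\|Az_{I_0\cup I_1}\|_2\le2\|Az\|_2+\frac{\|z_{I_0^c}\|_1}{3q}.$$
By Hahn–Banach, there are $v,y$ with $\|v\|_2\le2$ and $\|y\|_\infty\le1/(3q)$ such that $z_j=\langle v,Az\rangle+\langle y,z_{I_0^c}\rangle$ for all $z$. Substituting $z=e_i$ proves the claim. ∎

Say that a run on $\mathcal M_0$ *masks* an instance with the same features and transitions if, at every step, the absolute differences between their mean rewards sum to at most $C$ along the run.

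**Lemma 4.1.** Suppose each episode on $\mathcal M_0$ either is safe and optimal, or takes an arm and loses $2\Delta$. Partition the arms into $G$ groups, and let $T_g$ count the episodes that use group $g$.

Suppose each group has at most $F$ alternatives, and a safe episode loses at least $\Delta$ in each. Suppose also that, for each $g$, with probability at least $7/8$ the run either has $T_g>T$ or masks one of that group's alternatives.

Then on some instance, against some adversary, $\mathrm{Reg}_K\ge\frac\Delta2\min\{GT,K\}$ with probability at least $1/(8F)$.

*Proof.* Let $R=\frac\Delta2\min\{GT,K\}$, and run the learner on $\mathcal M_0$ without corruption. We may assume that $\mathcal E=\{\mathrm{Reg}_K\le R\}$ has probability at least $1/2$.

Let $p_k$ be the probability that $\pi_k$ takes an arm. Then $\mathrm{Reg}_k=2\Delta\sum_{i\le k}p_i$ is known once $\pi_k$ is chosen. Hence
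$$\mathbb E\Big[\mathbb 1_{\mathcal E}\sum_gT_g\Big]\le\mathbb E\sum_k\mathbb 1\{\mathrm{Reg}_k\le R\}p_k\le\frac R{2\Delta}\le\frac{GT}4 .$$
Some $g$ therefore has $\Pr(\mathcal E,\,T_g>T)\le1/4$. With probability at least $1/(8F)$, the event $\mathcal E$ holds and the run masks one fixed alternative $\mathcal M$.

On $\mathcal M$, let the adversary shift each mean reward to its value under $\mathcal M_0$ whenever the budget permits. Couple all randomness in the two runs. They coincide on the event above, and there the regret on $\mathcal M$ is at least $\Delta\sum_k(1-p_k)\ge\Delta K-R/2\ge R$. ∎

**Proof of Theorem 4.1.** Let $q$ be the largest integer with
$$q^3\le H/\tau,\qquad m+5\le d,\qquad q^{3q^2}\le1/(16\delta).$$
The value $q=1$ is feasible. The constraints give $q=O(\gamma(\delta))$, and maximality gives $\gamma(\delta)=O(q\sqrt{\log(2q)})$.

Use the corridor instances, with one group per block. Let $T_{b,i}$ count the uses of arm $(b,i)$, and put $U=C\tau/(3\Delta)$. Suppose $\sum_iT_{b,i}\le q^3U$. Then $S=\{i:T_{b,i}>qU\}$ has fewer than $q^2$ elements, and some $j\notin S$ has $T_{b,j}\le U$.

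At each step of window $i$, masking $\mathcal M_{b,S,j}$ costs
$$\frac{3\Delta}{\tau}\,T_{b,i}\,|\langle a_i,v_{S,j}\rangle|.$$
This is zero for $i\in S$, at most $C$ for $i=j$, and at most $C/3$ otherwise.

There are at most $F=n^{q^2}\le1/(16\delta)$ pairs $(S,j)$. Lemma 4.1, with $G=B$ and $T=q^3U$, gives regret at least
$$\min\{Bq^3\tau C/6,\ \Delta K/2\}$$
with probability at least $2\delta$. Finally, $B\ge d/(12m)$, so $Bq^3=\Omega(dq/\log(2q))$. ∎

**Proof of Proposition 4.1.** Use blocks of dimension $m=1$, and put $U=C/(3\Delta)$.

For step-dependent parameters, take a corridor with $H$ windows and all $a_j=1$. Each arm $(b,j)$ is its own group. Its alternative adds $3\Delta$ to block $b$ at step $j$ only. Apply Lemma 4.1 with $G=BH$, $T=U$ and $F=1$.

For stochastic transitions, the learner chooses the safe action or an arm $b$ at step 1. At step $h<H$, label $b$ leads to a paying state with probability $1/(H-h)$, and otherwise to a waiting state with label $b$. Thus the arm pays once, at a uniformly random step in $\{2,\dots,H\}$. Its alternative adds $3\Delta$ to block $b$.

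Set $T=(H-1)U/6$. We use the Chernoff bound
$$\Pr(Z\ge t)\le2^{-t}\qquad(t\ge6\,\mathbb EZ)\tag{3}$$
for sums $Z$ of independent indicators. Among the first $\lfloor T\rfloor$ uses of arm $b$, no step pays more than $U$ times, except with probability $H2^{-U}\le1/8$. Apply Lemma 4.1 with $G=B$ and $F=1$. ∎

### 4.3 Proof of Theorem 4.2

The fixed design measures a few steps accurately, and then covers the remaining directions at every step cheaply.

**Proof of Lemma 3.2.** Put $r=\lceil d(\tau/H)^{2/3}\rceil$ and $\lambda=\eta^2/(64\tau^2)$. Let $J_0$ be the bound in (F1).

*Stage 1.* Start with $\Sigma=\lambda I$. While the items of some single step contain a fresh sequence of length $r$ for $\Sigma$, add the outer products of that batch to $\Sigma$. At most $J_0$ items are added, in at most $J_0/r$ batches. For each added item, list $w=\lceil8\tau\sqrt{J_0/r}\rceil$ copies of a trajectory containing it.

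For $v\in\mathcal K$, the values $|\langle v,x\rangle|$ in one batch sum to at most $1/w$. Their squares sum to at most $1/w^2$. Hence $\Gamma=64\tau^2\Sigma$ satisfies
$$\Gamma\succeq\eta^2I,\qquad\|v\|_\Gamma^2\le2\quad(v\in\mathcal K).$$

*Stage 2.* Set $\Gamma_h=\Gamma$ for all $h$. While some $\pi$ has widths $b_h=b(x_{\pi,h})$ summing to more than one, append $\pi$ to the list. For each $h$ with $b_h\ge1/(2\tau)$, also add $x_{\pi,h}x_{\pi,h}^\top/b_h$ to $\Gamma_h$. These widths are computed before appending, and they sum to more than $1/2$.

Since $\mathcal K$ only shrinks, each earlier update satisfies $\langle v,x\rangle^2/b_h\le|\langle v,x\rangle|$ for every current $v\in\mathcal K$. Thus $\|v\|_{\Gamma_h}^2\le3$, and $b(x)^2\le3\|x\|_{\Gamma_h^{-1}}^2$. An update therefore multiplies $\det\Gamma_h$ by at least $1+b_h/3$. After $t$ trajectories have been appended,
$$\Phi:=\sum_h\log\frac{\det\Gamma_h}{\det\Gamma}\ge t\log\frac76\ge\frac t7 .$$

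After Stage 1, each step has a maximal fresh sequence of length less than $r$. By (F2), its items satisfy $\Gamma^{-1/2}x=y+g/(8\tau)$. Here $\|g\|_2\le1$, $\|y\|_2^2\le r/\eta^2$, and $y$ lies in a subspace of dimension at most $r-1$ that depends only on the step.

In these coordinates each update is at most $4\tau yy^\top+gg^\top/(16\tau)$. There are at most $\tau t$ updates, and at most $t$ per step. For $P,R\succeq0$ we have $\log\det(I+P+R)\le\log\det(I+P)+\operatorname{tr}R$. Hence
$$\Phi\le H(r-1)\log(1+4\tau tr/\eta^2)+t/16 .$$
It follows that $t=O(H(r-1)\log(2dH/\eta))$.

The list has length at most $J_0w+t$. Finally, $\sqrt{d/r}\le\gamma(0)$ and $H(r-1)\le d\tau\gamma(0)$. The second inequality uses that $r>1$ implies $\gamma(0)=(H/\tau)^{1/3}$. ∎

**Lemma 4.2.** With probability at least $1-2Ne^{-L}$, the fixed design estimates every trajectory in $\Pi$ within $\epsilon$.

*Proof.* In (1), write $\rho=\sum_h\max_i|\xi_{i,h}|$. Corruption contributes at most $\rho C/u$ to the item's error. The noise has variance proxy at most $M\rho^2/u$. Except with probability $2e^{-L}$, the error is at most
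$$\|z\|_2+\rho\big(C/u+\sqrt{2ML/u}\big)\le\epsilon\, b(x).$$
Take a union bound over items and apply Lemma 3.2. ∎

**Lemma 4.3.** With probability at least $1-19Ne^{-L}$, the knockout estimates every item within $\alpha$.

*Proof.* Let $e_{j,t}=y_{j,t}-\langle\theta,x_j\rangle$. Each mean uses one step, so
$$|e_{j,t}|\le C/u_t+\sqrt{2L/u_t}\le2^{-t}\sigma\tag{4}$$
except with probability $2e^{-L}$. The terms of a fresh sequence are distinct, so there are at most $2\cdot4^T\le8N$ means.

Rearranging (2) gives
$$\hat r(x)-\sum_j\xi_j\langle\theta,x_j\rangle=\sum_{t<T}2^t\Big(\sum_{j\in A_t}\xi_je_{j,t}-2\sum_{j\in A_{t+1}}\xi_je_{j,t}\Big)+2^T\sum_{j\in A_T}\xi_je_{j,T}.$$
Truncate each $e_{j,t}$ at the bound in (4). This changes nothing when (4) holds.

The errors of round $t$ are fixed before its coins are flipped. A pair $\{j,j'\}$ therefore contributes $\pm2^t(\xi_je_{j,t}-\xi_{j'}e_{j',t})$, with a fresh fair sign. Each round is conditionally sub-Gaussian with variance proxy $2\sigma^2$. The first sum has absolute value at most $2\sigma\sqrt{TL}$, except with probability $2e^{-L}$.

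The last term has absolute value at most $\sigma Z_T$, where $Z_t=2^{t-T}\sum_{j\in A_t}|\xi_j|$. This is a martingale with $Z_0\le1$, and $Z_{t+1}-Z_t$ has variance proxy at most $4^{t-T}$. Hence $Z_T\le1+\sqrt L$, except with probability $e^{-L}$.

The total is at most $4\sigma\sqrt{TL}=\alpha/2$. Approximating $x$ costs another $\alpha/2$. A union bound over items completes the proof. ∎

**Proof of Theorem 4.2.** By linearity, the transition of any feature in the span of those tried at a step is known. Step 2 of Algorithm 1 increases the dimension of a span in every episode. It therefore learns all reachable transitions within $dH$ episodes, at regret at most $2dH\tau$.

By Lemmas 4.2 and 4.3, all phases are $\epsilon$-accurate with probability at least $1-\delta$. An optimal trajectory then survives, and every trajectory played in a phase loses at most $8\epsilon$. A trajectory's loss is the sum of its action gaps. Thus no regret is incurred once $8\epsilon<\mathrm{gap}_{\min}$.

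A fixed-design phase lasts $Mu$ episodes. A knockout phase lasts
$$\sum_t|A_t|u_t=\widetilde O\big(d\sqrt L\,C/\alpha+d^{3/2}L^2/\alpha^2\big)\tag{5}$$
episodes. In either case the length is
$$\widetilde O\big(\kappa C/\epsilon+\kappa^2\log(|\mathcal A|/\delta)/\epsilon^2+\kappa\big).$$
Multiply by $8\epsilon$, sum over phases, and use $\kappa\le dH$. ∎

### 4.4 Proof of Theorem 4.3

Here one coordinate carries the transition label, leaving $d-1$ for rewards.

**Part (a).** Run the elimination on actions, using the knockout with $\alpha=2^{-p}$. In each round, distribute the active items evenly among the $H$ steps. Idle steps play any surviving action.

A phase uses at most $\sum_t(|A_t|+H)u_t$ plays. Each loses at most $8\alpha$, and loses nothing once $8\alpha<\mathrm{gap}_{\min}$. Since $2^T=\widetilde O(\sqrt d)$,
$$\sum_tu_t=\widetilde O\big(\sqrt{dL}\,C/\alpha+dL^2/\alpha^2\big).$$
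Combine this with (5) and sum over phases. ∎

**Part (b).** Take $n\ge8$ unit vectors whose pairwise inner products have absolute value at most $\beta\le1/2$. Instance $j$ has parameter $2\Delta a_j$ and gap at least $\Delta$. Put
$$\rho=\min\{1,\beta+4H/n\},\qquad K_0=\lfloor C/(2\Delta\rho)\rfloor .$$

Run the learner for $K_0$ episodes with zero mean rewards. Let $T_j$ count the plays of $j$, and let $P_j$ sum the probabilities its policies assign to $j$. For some $j$, Markov's inequality gives $T_j+P_j\le4HK_0/n$ with probability at least $1/2$.

On that event, masking instance $j$ costs at most $2\Delta\rho K_0\le C$ per step. The coupled run has regret at least $\Delta HK_0/2\ge HC/(8\rho)$.

The standard basis gives $\Omega((d+H)C)$. By Hoeffding's inequality, there are also $n=4dH$ normalized sign vectors with $\beta=2\sqrt{\log n/(d-1)}$. If $\beta\le1/2$, they give $\Omega(HC\sqrt{d/\log(dH)})$. Otherwise that bound follows from $\Omega(HC)$. Both families have $K_0\le K$. ∎

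For part (c), the learner may group related actions in one step. We defeat this with two sparse codes. The first raises one action. The second cancels the resulting changes on heavily sampled actions.

Put
$$N=4dH,\qquad \ell=\lceil2\log_2N\rceil,\qquad \Lambda=\lceil6\ell^2H^{1/3}\rceil,\qquad Q=\Big\lfloor\frac{d-1}{2\Lambda^2}\Big\rfloor,\qquad \nu=\frac Q{72}.$$

**Lemma 4.4.** If $Q\ge576$, there are $N$ unit vectors in $\mathbb R^{d-1}$ with the following property. Given nonnegative weights $w_1,\dots,w_H$ on them with $\|w_h\|_1\le\nu$, there are a member $x_0$ and a linear function $v$ of norm at most $\sqrt d$ such that
$$v(x_0)\ge\tfrac12,\qquad v(x)\le\tfrac18\ \ (x\ne x_0),\qquad \sum_xw_h(x)|v(x)|\le1\ \ \text{for all }h.$$

*Proof.* Set $\beta=\Lambda^2/(36\ell^3)\ge1$ and $s=H\nu/\beta$. The choice of $\Lambda$ gives
$$s\le\frac{Q\Lambda}{400\ell}.\tag{6}$$

*The codes.* Give each action two independent uniformly random words. The first has length $\Lambda^2$ and alphabet size $Q$. The second has length $\Lambda$ and alphabet size $Q\Lambda$. View a word as a set of *points*, meaning position-symbol pairs. The action's vector concatenates the two indicator vectors, each scaled to norm $1/\sqrt2$. This uses $2Q\Lambda^2\le d-1$ coordinates.

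Three properties hold simultaneously with positive probability.

(P1) Two first words share at most $\Lambda^2/8$ points. By (3), this fails with probability at most $N^22^{-\Lambda^2/8}$.

(P2) In either code, with alphabet size $Q'$, let $f\ge0$ be a function on actions and $g\ge0$ a function on points. Then
$$\sum_x\sum_{p\in x}f(x)g(p)\le\frac{6\|f\|_1\|g\|_1}{Q'}+\ell\big(\|f\|_1\|g\|_\infty+\|f\|_\infty\|g\|_1\big).$$
For indicators of nonempty sets of sizes $a$ and $b$, (3) bounds the failure probability by $N^{-2(a+b)}$. There are at most $N^{a+b}$ such pairs. The total failure probability is therefore at most $(N-1)^{-2}$ per code. Integrating over level sets gives the general case.

(P3) In a set $X$ of actions, call an action *crowded* if at least half of its second word is covered by the other second words in $X$. Every $X$ with $|X|\le s$ has at most $\ell s/\Lambda$ crowded actions.

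To verify (P3), assume $s\ge1$. Fix $X$ and $t=\lceil\ell s/\Lambda\rceil$ of its members, and reveal their words last. If all are crowded, at least $t\Lambda/4$ of their $t\Lambda$ symbols repeat an earlier symbol in the same position. By (6), each repetition has conditional probability at most $2^{-8}$. The event thus has probability at most $2^{t\Lambda}2^{-2t\Lambda}\le N^{-2s}$. There are at most $(2N+1)^s$ choices, so (P3) fails with probability at most $(2N+1)/N^2$.

*Cancelling heavy actions.* Given the weights, let $X=\{x:\max_hw_h(x)>\beta\}$, so that $|X|\le s$. Let $w_h'$ be $w_h$ with its values on $X$ set to zero.

For uncrowded $x\in X$, let $P_x$ consist of the points of its second word that belong to no other member of $X$. Define
$$u_x(y)=\frac{|y\cap P_x|}{|P_x|},\qquad \omega_h(x)=\sum_yw_h'(y)u_x(y).$$
The linear function $u_x$ has norm at most 2. It equals one at $x$ and zero elsewhere on $X$. The sets $P_x$ are disjoint and larger than $\Lambda/2$. Hence $\sum_xu_x(y)\le2$ and $\|\omega_h\|_1\le2\nu$.

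Let $Z_h=\{x:\omega_h(x)>3\ell\beta\}$. Apply (P2) with $f=w_h'$ and $g=\sum_{x\in Z_h}\mathbb 1_{P_x}/|P_x|$:
$$3\ell\beta|Z_h|\le|Z_h|+2\ell\nu/\Lambda+\ell\beta|Z_h| .$$
Thus $|Z_h|\le2\nu/(\beta\Lambda)$. Let $E$ consist of the crowded actions and all the sets $Z_h$. Then $|E|\le3\ell s/\Lambda$.

The effective weights $\tilde w_h=w_h'+\omega_h\mathbb 1_{X\setminus E}$ satisfy
$$\|\tilde w_h\|_\infty\le3\ell\beta,\qquad\|\tilde w_h\|_1\le3\nu .$$

*Discarding points.* In the first code, put $W_h(p)=\sum_{x\ni p}\tilde w_h(x)$. Let $P_h=\{p:W_h(p)>9\ell^2\beta\}$. By (P2),
$$9\ell^2\beta|P_h|\le|P_h|/4+3\ell\nu+3\ell^2\beta|P_h|,$$
so $|P_h|\le\nu/\beta$. Call a point *bad* if it lies in some $P_h$ or in the first word of a member of $E$. By (6), the number of bad points is at most
$$s+\Lambda^2|E|\le4\ell s\Lambda\le Q\Lambda^2/100 .$$

*Choosing $x_0$.* Let $Y_0$ be the set of actions with more than $\Lambda^2/4$ bad points. By (P2),
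$$|Y_0|\Lambda^2/4\le0.06\,\Lambda^2|Y_0|+\ell|Y_0|+\ell d,$$
so $|Y_0|\le8\ell d/\Lambda^2\le d$.

Let $Y_h$ be the set of actions whose good points have total $W_h$-weight above $\Lambda^2$. Apply (P2) with $g=W_h\mathbb 1_{\rm good}$. Since $\|g\|_1\le3\nu\Lambda^2$ and $\ell\|g\|_\infty\le\Lambda^2/4$,
$$\Lambda^2|Y_h|\le\Lambda^2|Y_h|/2+3\ell\nu\Lambda^2 .$$
So $|Y_h|\le6\ell\nu\le d$. Also $|X|\le d$. As $N>(H+2)d$, some $x_0$ lies outside $X,Y_0,Y_1,\dots,Y_H$.

*The function.* Let $v_0(y)$ be the number of good points shared by the first words of $y$ and $x_0$, divided by $\Lambda^2$. Set
$$v=v_0-\sum_{x\in X\setminus E}v_0(x)u_x .$$
This vanishes on $X\setminus E$ by construction. It vanishes on $E$ because $v_0$ and all the $u_x$ in the sum do. Therefore
$$\sum_yw_h(y)|v(y)|\le\sum_y\tilde w_h(y)v_0(y)=\frac1{\Lambda^2}\sum_{\text{good }p\in x_0}W_h(p)\le1 .$$
We have $v_0(x_0)\ge3/4$, and (P1) gives $v_0\le1/8$ elsewhere. The subtracted sum takes values in $[0,1/4]$, which gives the required values of $v$. Its squared norm is at most $2+4|X|/64\le d$. ∎

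**Part (c).** If $Q<576$, then $dH^{1/3}/\ell^4=O(H)$, and the proof of part (b) suffices.

Otherwise $\nu\ge8$. Use the actions of Lemma 4.4. Feed the learner zero observations for $K_0=\lfloor\nu C/(3\Delta)\rfloor\le K$ episodes. Let $w_h(x)$ be $3\Delta/C$ times the number of its plays of $x$ at step $h$.

Take the noiseless instance with mean rewards $3\Delta v$. It satisfies the norm bound and has gap at least $\Delta$. By the lemma, the adversary can make all these observations zero within budget $C$ per step. The deterministic learner therefore makes exactly the same plays.

At each step it plays $x_0$ at most $2C/(3\Delta)\le K_0/2$ times. Its regret is at least
$$\Delta HK_0/2\ge H\nu C/12=\Omega\big(dH^{1/3}C/\ell^4\big).\qquad∎$$

## 5 Conclusion

For deterministic linear MDPs with a shared reward parameter, $\tau$ rewarded steps, polynomially many actions and a known per-step budget, the optimal corruption term is $\widetilde\Theta(d\tau\gamma(\delta)C)$. It increases with the required confidence until it reaches the rate of deterministic learners.

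Two questions remain open. We have no upper bound matching the deterministic single-state lower bound of Theorem 4.3(c). We also do not know whether the dependence on $\log|\mathcal A|$ in the randomized corruption terms can be removed.
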